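# Gaussian Approximation and Bootstrap with the Wasserstein Distance on Growing Sieves: The Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with the 1-Wasserstein distance can be carried out by restricting the dual function to a sieve with $S$ parameters. We ask how large $S$ may be for a sample of size $n$. Consider the histogram sieve on $[0,1]^d$, with $d$ fixed and a density bounded below. If $S=o(n^{2/3}/\log^4 n)$, we prove that the law of the empirical distance is close to that of a Gaussian supremum in Kolmogorov distance, and that the Gaussian multiplier bootstrap is consistent. For general function classes, Gaussian approximation can fail once $S\gg\sqrt n$. The Wasserstein distance passes this barrier because of an identity that cancels the main effect of skewness. Efron's bootstrap needs no such structure: it is consistent in the same range for every class in a linear sieve with leverage $O(S)$. Conversely, for $S\le n/\log^6n$, no estimator of the law is uniformly consistent if $S\gg n^{2/3}$ under the discrete metric, or if $S\gg n^{2d/(3d-2)}$ for the histogram sieve with $d\ge3$. Hence $2/3$ is the best exponent that holds in all dimensions.

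## 1. Introduction

The Wasserstein distance compares two distributions through the cost of moving one onto the other, and it stays informative when their supports differ. To attach a test or a confidence set to it, one needs the law of the distance between a distribution $\mu$ and its empirical version $\mu_n$.

This law is hard to reach in several dimensions, because the Lipschitz functions in the dual formula do not form a Donsker class. Imaizumi, Ota and Hamaguchi (2019) proposed a way around the problem. They restrict the dual function to a model with $S$ parameters, compare the resulting supremum with a Gaussian one, and simulate the latter by a multiplier bootstrap. Everything then depends on the size of $S$. The model error, of order $S^{-1/d}$, calls for a large $S$, while the Gaussian comparison calls for a small one. General normal approximation theorems reach about $S=n^{2/5}$.

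In this paper we determine the best general exponent for linear models. It is $2/3$, which lies beyond the range in which the empirical process itself is approximately Gaussian. The contributions are as follows.

1. For the histogram sieve in any fixed dimension, with cell probabilities at least a constant times $1/S$, Gaussian approximation and the Gaussian multiplier bootstrap are valid when $S=o(n^{2/3}/\log^4n)$. This is a case of a bound for all finite metric spaces (Theorem 1). No anti-concentration assumption is made.
2. In the same range, Efron's bootstrap and a skewed multiplier bootstrap are valid for every function class in an $S$-dimensional space with leverage $O(S)$ (Theorem 2).
3. No data-driven method has a larger exponent in this generality (Theorem 3). The obstruction is that the law depends on the fractional parts of the expected cell counts, which cannot be learned.

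Our sieves are linear, so networks with trained hidden layers are not covered. Nor do we approximate the law of the unrestricted distance for continuous $\mu$.

### 1.1 Notation

We write $\mu(f)=\int f\,d\mu$ and $\ell=\log n$, with $n\ge3$. The letter $G$ denotes a standard Gaussian vector, independent of everything else in the expression where it appears. The Kolmogorov distance between the laws of two real variables is $\mathrm{Kol}$. For a bootstrap variable it refers to the conditional law $P^*$ given the data. Constants $c,C>0$ are absolute unless stated otherwise. The proofs are in the appendices.

## 2. Preparation

For a metric $\varrho$, the 1-Wasserstein distance is
$$W_\varrho(\mu,\nu)=\inf_{\pi}\int\varrho\,d\pi=\sup_{f\in\mathrm{Lip}(\varrho)}(\mu-\nu)(f),$$
where $\pi$ ranges over couplings and $\mathrm{Lip}(\varrho)$ is the set of 1-Lipschitz functions. We write $W_1$ in the Euclidean case.

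**Problem formulation.** Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. Let $\Xi$ be an $S$-dimensional linear space of functions containing the constants. Let $\mathcal F=-\mathcal F\subset\Xi$ satisfy $0<\sup_{f\in\mathcal F}\mathrm{Var}_\mu f<\infty$. Put
$$T_n=\sup_{f\in\mathcal F}\sqrt n(\mu_n-\mu)(f),\qquad Z=\sup_{f\in\mathcal F}\mathbb G(f),$$
where $\mathbb G$ is the centered Gaussian process with covariance $\mathrm{Cov}_\mu$. We want to approximate the law of $T_n$, and to estimate it from the data, in Kolmogorov distance. This criterion does not depend on how $T_n$ is scaled.

### 2.1 Sieves

**Leverage.** Let $\Phi=(\varphi_1,\dots,\varphi_k)$ be an orthonormal basis of $\{f-\mu(f):f\in\Xi\}$ in $L^2(\mu)$. We assume $|\Phi(X_1)|\le B$ almost surely and call $B^2$ the leverage. Then $k\le\min(S,B^2)$. For a seminorm $F$ on $\mathbb R^k$,
$$T_n=F(M),\qquad Z=F(G),\qquad M=n^{-1/2}\textstyle\sum_i\Phi(X_i).$$
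Throughout,
$$\beta=\frac{B}{\sqrt n},\qquad \epsilon=\beta^2\ell^4,\qquad \kappa=\epsilon\sqrt S=\frac{B^2\sqrt S\log^4n}{n}.$$
If $B^2=O(S)$, then $\kappa=O(S^{3/2}\ell^4/n)$.

**Finite metric spaces.** Let $\mu=(p_1,\dots,p_S)$ have positive masses, let $\Xi$ consist of all functions, and let $\mathcal F=\mathrm{Lip}(\varrho)$. Then $T_n=\sqrt nW_\varrho(\mu_n,\mu)$, and we take $B^2=1/\min_ip_i$.

Choose nested partitions $\mathcal P_0,\dots,\mathcal P_J$, running from the trivial partition to the singletons. Let $r_j$ be the largest diameter of a block of $\mathcal P_j$, and put
$$\Theta=\sum_{j=1}^Jr_{j-1}\sqrt{|\mathcal P_j|},\qquad A=\frac{\Theta}{EZ}.$$
The sum $\Theta$ is the usual chaining bound on $EZ$, so $A\ge1$ measures how tight that bound is.

**Histogram sieve.** Divide $[0,1]^d$ into $S=L^d$ equal cubes $Q_i$, where $L=2^J\ge2$. Let $\mathcal F$ consist of the functions that are constant on each cube and satisfy
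$$|f(x)-f(x')|\le|x-x'|+\gamma,\qquad\gamma=2\sqrt d/L.$$
This is the relaxed Lipschitz condition of Imaizumi et al. It gives the finite metric space with $\varrho_{ij}=\mathrm{dist}(Q_i,Q_j)+\gamma$ for $i\neq j$. The resulting distance $\widehat W$ satisfies $|\widehat W-W_1|\le\gamma$, because the two ground costs differ by at most $\gamma$.

### 2.2 Related Work and Difficulty of Growing Sieves

**Fixed support.** Sommerfeld and Munk (2018) proved that $T_n$ converges in law to $Z$ on a fixed finite space. Tameling et al. (2019) and Hundrieser et al. (2022) extended this to countable spaces and to Donsker settings. For continuous uniform samples on the torus, limit laws for the quadratic cost were obtained by Feng and Mordant (2026) and Feng (2026).

**Growing dimension.** For leverage $O(S)$, the bound of Bentkus (2003) over convex sets requires $S\ll n^{2/7}$. Zhai (2018), Eldan et al. (2020) and Fang and Koike (2024) reach $n^{2/5}$, up to logarithms. For multinomial counts, Carter (2002) obtains equivalence with a Gaussian experiment up to about $\sqrt n$. Remark 1 shows that a Gaussian approximation valid for all norms cannot pass $\sqrt n$.

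**Neural sieves.** Imaizumi et al. use the couplings of Chernozhukov et al. (2014) in the range $n^{2d/(2d+3)}\ll S\ll n/\log^6n$. They assume that $\sqrt{n/S}\,W_1(\mu_n,\mu)$ is anti-concentrated. In that range this variable tends to zero in probability, by the rates of Fournier and Guillin (2015), so the assumption cannot hold uniformly in $n$. The underlying difficulty is that the fluctuations of $T_n$ may be as small as $ET_n/\sqrt S$, and an approximation must be accurate on that scale.

**Techniques.** Multipliers that match third moments appear in Mammen (1993) and Deng and Zhang (2020). Comparison with a sum that keeps three moments and has a Gaussian component follows Zhilova (2020). The weighting of half-spaces in Lemma 2 is in the spirit of Nazarov (2003). The lower bound uses priors with matching moments, as in Cai and Low (2011) and Wu and Yang (2016).

## 3. Non-Asymptotic Approximation

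We first approximate the law of $T_n$ (Theorem 1), then estimate it (Theorem 2), and then show where estimation becomes impossible (Theorem 3).

### 3.1 Approximation Theory

There are three steps: (i) a comparison that keeps the skewness, (ii) a cancellation specific to the Wasserstein distance, and (iii) their combination.

**Step (i). Comparison in convex order.** Write $U\preceq U'$ if $E\phi(U)\le E\phi(U')+Cn^{-2}$ for every convex 1-Lipschitz $\phi$. Call a random vector $Y$ *small* if $Ee^{|Y|/\beta}\le C_0$. Constants in the next two lemmas depend on $C_0$, which is absolute in all our applications.

**Lemma 1.** *Let $k\le B^2$ and $\epsilon\le c$. Let $(Y_i)_{i\le n}$ and $(Y_i')_{i\le n}$ be i.i.d. sequences of small centered vectors in $\mathbb R^k$, with covariances $I/n$ and $I/(2n)$ and equal third moments. Put $M=\sum_iY_i$ and $V=G/\sqrt2+\sum_iY_i'$. Then*
$$(1-C\epsilon)V\preceq M\preceq(1+C\epsilon)V.$$

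A dilation by $1+\epsilon$ moves a Gaussian law on $\mathbb R^k$ by about $\epsilon\sqrt k$ in total variation. This is the origin of the exponent $2/3$.

**Lemma 2.** *Under the same assumptions, every closed convex set $K$ satisfies*
$$|P(M\in K)-P(V\in K)|\le C(\epsilon\sqrt k)^{1/3}.$$

**Step (ii). Cancellation of skewness.** On a finite metric space, identify $\mathbb R^k$ with the signed measures $x$ of total mass zero, with inner product $\langle x,x'\rangle=\sum_ix_ix_i'/p_i$. Then $\Phi(i)=\delta_i-\mu$ and $F(x)=\max_{f\in\mathrm{Lip}(\varrho)}x(f)$.

Let $f_x$ be the maximizer with $\mu(f_x)=0$, which is unique for almost every $x$. Let $\partial_i$ be the derivative in the direction $\Phi(i)$. The first-order effect of skewness on a test function $\phi$ is governed by the operator
$$\mathcal A\phi(x)=\sum_ix_i\,\partial_i^2\phi(x).$$

**Lemma 3.** *If $\psi$ has a Lipschitz derivative, then $\mathcal A(\psi\circ F)=\psi''(F(x))\,x(f_x^2)$ in the sense of distributions. In particular, $\mathcal AF=0$.*

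Thus the kinks of $F$, which carry all of its curvature, contribute nothing.

**Step (iii). Distributional approximation.**

**Theorem 1 (Gaussian approximation).** *For every finite metric space and every $\mu$ with positive masses,*
$$\mathrm{Kol}\big(\sqrt nW_\varrho(\mu_n,\mu),Z\big)\le C(A^2\kappa)^{1/7}.$$

**Corollary 1.** *Suppose that all cell probabilities are at least $c_0/S$. For the histogram sieve in any dimension $d\ge1$,*
$$\mathrm{Kol}(T_n,Z)\le C_{d,c_0}\big(S^{3/2}\log^6n/n\big)^{1/7}.$$
*The same holds for the Euclidean metric between cell centers, and for the discrete metric $\varrho_{ij}=1\{i\ne j\}$.*

**Remark 1 (General classes stop at $\sqrt n$).** Let $\mu$ be uniform on $S$ points, with $\sqrt n\ll S\ll n$. Put $\lambda=n/S$ and $z_i=(N_i-\lambda)/\sqrt\lambda$, where $N_i$ are the cell counts. Put $R_\pm=\sum_i(1\pm z_i)^4$. The binomial moments give
$$ER_+=10S+4S/\sqrt\lambda+O(1+S/\lambda).$$
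For the Gaussian vector with the same covariance, both means equal $10S+O(1)$. All the variances are $O(S)$, by the Efron–Stein and Gaussian Poincaré inequalities.

Since $S/\sqrt\lambda\gg\sqrt S$, the symmetric convex body $\{\max(R_+,R_-)\le10S+2S/\sqrt\lambda\}$ has probability tending to $0$ for the counts and to $1$ for the Gaussian vector. Its gauge is a norm, and for the corresponding class $\mathrm{Kol}(T_n,Z)\to1$.

### 3.2 Algorithm: Multiplier Bootstrap

The bootstrap statistic is
$$T^*=\sup_{f\in\mathcal F}\frac1{\sqrt n}\sum_{i=1}^n\xi_i\big(f(X_i)-\mu_n(f)\big).$$
We consider three kinds of weights, all independent of the data.

- **Gaussian:** the $\xi_i$ are i.i.d. standard normal.
- **Skewed:** $\xi_i=g_i/\sqrt2+2(N_i-1/8)$, with independent standard normal $g_i$ and Poisson$(1/8)$ variables $N_i$. The first three moments are $0,1,1$.
- **Efron:** the $\xi_i$ are the multinomial resampling counts. In the Wasserstein case, $T^*=\sqrt nW_\varrho(\mu_n^*,\mu_n)$.

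**Algorithm 1.** Draw the weights and compute $T^*$. Repeat, and return the distribution of the values obtained. On a finite metric space, each repetition is one linear program.

**Theorem 2 (Validity of the bootstrap).** *Let $\mathcal F$ be any class in a sieve of dimension $S$ and leverage $B^2$.*

*(a) With Efron's or skewed weights, $E\,\mathrm{Kol}(T^*,T_n)\le C\kappa^{1/3}$.*

*(b) With Gaussian weights, $E\,\mathrm{Kol}(T^*,Z)\le C\kappa^{1/3}$. If $E\Phi^{\otimes3}=0$, then also $\mathrm{Kol}(T_n,Z)\le C\kappa^{1/3}$.*

*The same bounds hold if $F$ is replaced by any nonrandom convex function on $\mathbb R^k$.*

Part (b) and Corollary 1 show that the Gaussian multiplier bootstrap is consistent for the histogram sieve when $S=o(n^{2/3}/\log^4n)$. Part (a) covers every finite metric space with $\min_ip_i\ge c_0/S$, whatever the value of $A$.

### 3.3 Limit of Every Resampling Method

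Let $\mathcal M_S$ be the set of distributions whose cell probabilities lie in $[1/(2S),2/S]$. For the histogram sieve, we take their densities to be constant on cells.

**Theorem 3 (Impossibility).** *Let $S=S_n\le n/\log^6n$. Suppose that either*

*(a) $\varrho$ is the discrete metric and $S/n^{2/3}\to\infty$, or*

*(b) the sieve is the histogram sieve with fixed $d\ge3$, and $S/n^{2d/(3d-2)}\to\infty$.*

*Then every estimator $\widehat H_n$ of the distribution function of $T_n$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal M_S}E_\mu\sup_t\big|\widehat H_n(t)-P_\mu(T_n\le t)\big|\ge\frac12.$$

In case (a), this matches Theorems 1 and 2 up to logarithms. In case (b), the exponent tends to $2/3$ as $d\to\infty$. For $d\ge5$ we have $2d/(3d-2)\le2d/(2d+3)$. So, for the histogram sieve, the whole range of $S$ considered by Imaizumi et al. is out of reach of any method.

## 4. Applications to Hypothesis Test

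Fix $\alpha\in(0,1)$, and let $q^*$ be the conditional $(1-\alpha)$-quantile of $T^*$.

**One-sample test.** Reject $\mu=\mu_0$ when $\sqrt n\,\widehat W(\mu_n,\mu_0)>q^*$. The distributions that are not rejected form a confidence ball for $\mu$.

**Two-sample test.** Given an independent sample $X_1',\dots,X_n'$ from $\nu$, apply Algorithm 1 to the pairs $(X_i,X_i')$ and the functions $f(x)-f(x')$. Reject $\mu=\nu$ when $\sqrt n\,\widehat W(\mu_n,\nu_n)$ exceeds the resulting quantile.

**Theorem 4.** *Use the histogram sieve with $d$ fixed and $S=o(n^{2/3}/\log^4n)$, and any of the three kinds of weights. Uniformly over $\mu$ with cell probabilities at least $c_0/S$, both tests have type I error $\alpha+o(1)$. Moreover, for any $\mu_0$, the interval $\widehat W(\mu_n,\mu_0)\pm(q^*/\sqrt n+\gamma)$ contains $W_1(\mu,\mu_0)$ with probability at least $1-\alpha-o(1)$.*

## 5. Conclusion

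For linear sieves with leverage $O(S)$, the law of an empirical supremum can be estimated with up to $n^{2/3}$ parameters, apart from logarithms, and in general no further. For the Wasserstein distance on a histogram sieve, Gaussian multipliers already reach this size.

Two gaps remain. For a fixed $d\ge3$, we locate the critical exponent of the histogram sieve only within $[2/3,\,2d/(3d-2)]$. We also do not know whether the factor $A$ in Theorem 1 is needed.

## Appendix A. Supportive results

We use the following known facts.

**(F1)** (Ball, 1993; Bentkus, 2003.) For convex $K\subset\mathbb R^k$, let $K^r$ and $K^{-r}$ be the outer and inner parallel sets. Then $P(G\in K^r\setminus K^{-r})\le Crk^{1/4}$.

**(F2)** (Latała, 1999.) For a nonzero seminorm $F$, $P(F(G)\le tEF(G))\le Ct$.

**(F3)** (Tropp, 2015, Theorem 5.1.1.) Let $H$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$. If $EH\ge aI$ and $0<\theta<1$, then
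$$P(\lambda_{\min}(H)\le\theta a)\le ke^{-(1-\theta)^2a/(2R)}.$$
Also, $E\|H\|\le2\|EH\|+R\log k$.

Next, let $V=\sqrt tG+U$ with $t\in[1/2,1]$ and $E|U|^2\le k$. Conditioning on $U$ and using Pinsker's inequality gives
$$\mathrm{TV}(aV,V)\le C|a-1|\sqrt k\qquad(1/2\le a\le2).\tag{1}$$
Hence, for a seminorm $F$ and $0<h\le u$,
$$P(u<F(V)\le u+h)\le Ch\sqrt k/u.\tag{2}$$

The last lemma bounds fourth derivatives of a smoothed convex function by its own second derivatives.

**Lemma 4.** *Let $\phi$ be convex and 1-Lipschitz, and let $\Psi(x)=E\phi(x+\sqrt tG)$. If $|y|^2\ell\le t$ and $r\in[0,1]$, then for all $x,z$,*
$$\big|\nabla^4\Psi(x+ry)[z,z,y,y]\big|\le C\frac{|y|^2\ell}{t}\nabla^2\Psi(x)[z,z]+\frac{C|z|^2}{n^9\sqrt t}.$$
*For all $x,y$ we also have $|\nabla^4\Psi(x)[y,y,y,y]|\le C|y|^4t^{-3/2}$.*

*Proof.* The last bound follows by placing three derivatives on the Gaussian kernel.

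For the first, let $q$ be the second derivative in direction $z$ of $E\phi(\cdot+\sqrt{t/2}\,G)$. Then $0\le q\le C|z|^2/\sqrt t$. Put $a=|y|\sqrt{2/t}$ and $g=\langle G,y\rangle/|y|$. A Gaussian change of measure gives
$$\nabla^2\Psi(x+ry)[z,z]=E\big[q(x+\sqrt{t/2}\,G)\,e^{rag-r^2a^2/2}\big].$$
Two derivatives in $r$ replace the exponential by $a^2((g-ra)^2-1)e^{rag-r^2a^2/2}$. On $\{|g|\le6\sqrt\ell\}$, this factor is at most $Ca^2\ell$ in absolute value, and $q\ge0$ gives the first term. The factor is bounded in $L^2$, and the complementary event has probability at most $2n^{-18}$. This gives the second term. ∎

## Appendix B. Proofs

Lemma 2 and Theorems 1 and 2 are trivial unless their error bounds are small. We may therefore assume in their proofs that $\epsilon\le c$, that $k\le n$, and that $n$ is large.

### B.1 Proof of Lemma 1

We use one consequence of Jensen's inequality repeatedly. If $U$ is centered and independent of $U'$, then $E\phi(U'+aU)$ is nondecreasing in $a\ge0$ for convex $\phi$.

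**Expansion.** Put $b=14\beta\ell$. A small vector satisfies $E[|Y|^j;|Y|>b]\le C\beta^jn^{-7}$ for $j=2,4$. Let $Y$ be small and centered, with covariance $\sigma^2I/n$ and $\sigma^2\le2$. For $t\ge b^2\ell$, Taylor's formula and Lemma 4 give
$$\Big|E\Psi(x+Y)-\Psi(x)-\frac{\sigma^2}{2n}\Delta\Psi(x)-\frac16\langle\nabla^3\Psi(x),EY^{\otimes3}\rangle\Big|\le C_1\frac{b^2\ell}{nt}\Delta\Psi(x)+Cn^{-6},\tag{3}$$
where we take $C_1\ge1$.

**Replacement.** Put
$$t_0=16C_1b^2\ell,\qquad t_i=t_0+\frac i{4n},\qquad \eta_i=\frac{t_0}{4t_{i-1}}\le\frac14.$$
Let $Y_i^\pm=Y_i'+\sqrt{(1/2\pm\eta_i)/n}\,G_i$, with independent standard Gaussian vectors $G_i$. These vectors are small, because $k\le B^2$. They have covariance $(1\pm\eta_i)I/n$ and the same third moments as $Y_i$.

Since $\Delta\Psi\ge0$, (3) shows that for $t\ge t_{i-1}$,
$$E\Psi(x+Y_i^-)-Cn^{-6}\le E\Psi(x+Y_i)\le E\Psi(x+Y_i^+)+Cn^{-6}.$$

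Start from $M+\sqrt{t_0}G$ and replace $Y_1,\dots,Y_n$ in turn by the $Y_i^+$. Do the same separately with the $Y_i^-$. At step $i$, the Gaussian part has variance at least $t_{i-1}$, so the inequality applies. We have $t_0\le C\epsilon$ and $n^{-1}\sum_i\eta_i\le Ct_0\ell\le C\epsilon$. Therefore
$$(1-C\epsilon)V\preceq M+\sqrt{t_0}G\preceq(1+C\epsilon)V.\tag{4}$$
As $M\preceq M+\sqrt{t_0}G$, the upper bound follows.

**Removal of the initial smoothing.** Let $m=\lceil576n\ell t_0\rceil$, so that $m/n\le C\epsilon$. Apply (F3) to the matrices $Y_iY_i^\top1\{|Y_i|\le b\}$. It gives $\sum_{i\le m}Y_iY_i^\top\ge\frac m{4n}I$ outside an event of probability $n^{-6}$.

Let $g_i$ be independent standard normal variables, and let $\bar g_i$ be $g_i$ clipped to $[-6\sqrt\ell,6\sqrt\ell]$. The weights $1/2+\bar g_i/(12\sqrt\ell)$ lie in $[0,1]$. Removing the clipping changes expectations by at most $Cn^{-6}$. Hence
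$$\sum_{i\le m}Y_i\ \succeq\ \frac12\sum_{i\le m}Y_i+\frac1{12\sqrt\ell}\sum_{i\le m}g_iY_i\ \succeq\ \frac12\sum_{i\le m}Y_i+\sqrt{t_0}G\ \succeq\ \sqrt{t_0}G.$$
For the middle step, condition on the $Y_i$. Outside the exceptional event, the Gaussian term has covariance at least $t_0I$. The exceptional event costs at most $n^{-6}E|G|$.

Finally, $E[\sum_{i>m}Y_i\mid M]=(1-m/n)M$. Thus
$$M\succeq\sqrt{t_0}G+\sum_{i>m}Y_i\succeq(1-m/n)(M+\sqrt{t_0}G),$$
and (4) gives the lower bound. ∎

### B.2 Proof of Lemma 2

**A variance bound.** Every convex 1-Lipschitz $\phi$ satisfies $\mathrm{Var}\,\phi(V)\le C$. Indeed, the Gaussian part contributes at most $1/2$. Let $\Psi=E\phi(\cdot+G/\sqrt2)$ and $U=\sum_iY_i'$, and let $Y_i''$ be independent copies of the $Y_i'$. The one-sided Efron–Stein inequality and convexity give
$$\mathrm{Var}\,\Psi(U)\le\sum_iE\langle\nabla\Psi(U),Y_i'-Y_i''\rangle^2\le E\Big\|\sum_iY_i'Y_i'^\top\Big\|+\frac12\le C.$$
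The last step uses (F3) after truncation at $b$.

**Reduction.** Put $\eta=(\epsilon\sqrt k)^{1/3}$, which we may assume small. We may also assume $\emptyset\ne K\ne\mathbb R^k$. It suffices to treat $P(V\in K)\ge\eta$. Otherwise, apply that case to an outer parallel set of $K$ whose probability is exactly $\eta$.

Let $\sigma_K$ be the support function of $K$, and define
$$\phi(x)=\sup_{|\theta|=1,\ \sigma_K(\theta)<\infty}\frac{\langle\theta,x\rangle-\sigma_K(\theta)}{1+|\sigma_K(\theta)|}.$$
This function is convex and 1-Lipschitz. It satisfies $K=\{\phi\le0\}$ and $|\phi(ax)-a\phi(x)|\le|a-1|$ for $a>0$.

Put $R=\eta^{-1/2}$. Chebyshev's inequality gives $E\phi(V)_+\le CR$ and $\sigma_K\ge-R$.

**Comparison.** For $|u|\le1$ and $a\in[1/2,2]$,
$$|(\phi(ax)-u)_+-(\phi(x)-u)_+|\le|a-1|\,(3+\phi(x)_+).$$
Lemma 1 therefore gives $|E(\phi(M)-u)_+-E(\phi(V)-u)_+|\le C\epsilon R$. Taking difference quotients at $u=-h,0,h$, with $h\le1/2$, we obtain
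$$|P(M\in K)-P(V\in K)|\le C\epsilon R/h+P(-h<\phi(V)\le h).$$

Since $1+|\sigma_K|\le\sigma_K+3R$, we have
$$\{\phi\le h\}\subset((1+h)K)^{3Rh},\qquad\{\phi\le-h\}\supset((1-h)K)^{-3Rh}.$$
By (1) and (F1), the last probability is at most $CRh\sqrt k$. The choice $h=(\epsilon/\sqrt k)^{1/2}$ gives the bound $CR(\epsilon\sqrt k)^{1/2}=C\eta$. ∎

### B.3 Proof of Lemma 3

The function $F$ is the support function of the polytope $\{f\in\mathrm{Lip}(\varrho):\mu(f)=0\}$. Inside the normal cone of a vertex $f$, it is linear and $\partial_iF=f_i$. This gives the absolutely continuous part $\psi''(F)\sum_ix_if_i^2$.

The singular part of the Hessian lies on the walls between the cones of adjacent vertices $f$ and $f'$. Put $w=f-f'$. On such a wall, the singular part of $\partial_i^2(\psi\circ F)$ equals $w_i^2$ times a measure that does not depend on $i$. It is therefore enough to show that $x(w^2)=0$ on the wall.

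Consider the graph of the constraints $f_i-f_j=\varrho_{ij}$ that are active along the edge $[f,f']$. The directions preserving these constraints are the centered functions that are constant on the components of the graph. They form a one-dimensional space, so there are exactly two components.

Hence $w$ takes two values, and $w^2$ is a linear combination of $w$ and $1$. On the wall we have $x(w)=0$, and $x(1)=0$ always. Thus $x(w^2)=0$. ∎

### B.4 Proof of Theorem 1

Rescale the metric so that $EZ=1$. Then $\Theta=A$. With $\|\cdot\|$ the norm of $L^2(\mu)$, we have $|\nabla F(x)|=\|f_x\|\le\sqrt{\pi/2}$.

**Interpolation.** Put $y_i=2\Phi(i)/\sqrt n$. For $s\in[0,1/2]$, let $U_s$ be the compound Poisson vector in which the jump $y_i$ has intensity $nsp_i/4$. It is centered, with covariance $sI$. Put
$$V_s=\sqrt{1-s}\,G+U_s.$$

The vector $U_{1/2}$ is a sum of $n$ independent copies of
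$$Y'=\frac2{\sqrt n}\sum_{j\le N}\Phi(X_j'),\qquad N\sim\mathrm{Poisson}(1/8),\tag{5}$$
where the $X_j'$ are i.i.d. with law $\mu$, independent of $N$. The vector $Y'$ is small, has covariance $I/(2n)$, and has the third moments of $\Phi/\sqrt n$. Lemma 2 gives
$$\mathrm{Kol}(T_n,F(V_{1/2}))\le C\kappa^{1/3}.$$
It remains to compare $F(V_{1/2})$ with $F(V_0)=Z$.

Put $\eta=(A^2\kappa)^{1/7}$ and $h=\eta^2/(4\sqrt k)$. We may assume that $\eta$ is small, and then $n^{-2}\le h\le\eta/4$. For $u\ge\eta/2$, let $\psi_u$ vanish on $(-\infty,u]$ and satisfy $\psi_u''=h^{-1}1_{[u,u+h]}$. Put
$$\phi=\psi_u\circ F,\qquad\Psi=E\phi(\cdot+\sqrt{1-s}\,G).$$
Below, expectations of derivatives of $\phi$ are integrals against the smooth density of $V_s$.

Gaussian integration by parts and $0\le\psi_u'\le1$ give
$$E\big[\psi_u''(F(V_s))\|f_{V_s}\|^2\big]\le E\Delta\Psi(U_s)=\frac{E\langle G,\nabla\phi(V_s)\rangle}{\sqrt{1-s}}\le\sqrt2.\tag{6}$$

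**The derivative in $s$.** By Taylor's formula, Lemma 4 and (6),
$$\begin{aligned}\frac d{ds}E\phi(V_s)&=-\frac12E\Delta\Psi(U_s)+\frac n4\sum_ip_iE[\Psi(U_s+y_i)-\Psi(U_s)]\\&=\frac1{3\sqrt n}\sum_ip_iE\partial_i^3\Psi(U_s)+O(\beta^2\ell).\end{aligned}$$

We now express the sum through $\mathcal A$. Note that $x_i=p_i\langle\Phi(i),x\rangle$ and $\langle\Phi(i),\Phi(j)\rangle=1\{i=j\}/p_i-1$. Put $q_i=\partial_i^2\Psi$. Gaussian integration by parts and the Mecke formula for Poisson processes give
$$E[\langle\Phi(i),V_s\rangle\partial_i^2\phi(V_s)]=(1-s)E\partial_iq_i(U_s)+\frac{s\sqrt n}2E\Big[q_i(U_s+y_i)-\sum_jp_jq_i(U_s+y_j)\Big].$$
Expand the last term to first order, using $\sum_jp_jy_j=0$ and Lemma 4. It equals
$$sE\partial_iq_i(U_s)+O\big(\sqrt n\,\beta^2\ell\,Eq_i(U_s)+n^{-7}\big).$$
Sum with the weights $p_i$, and use $\sum_ip_iq_i=\Delta\Psi$ and (6). This yields
$$\frac d{ds}E\phi(V_s)=\frac{E\mathcal A\phi(V_s)}{3\sqrt n}+O(\beta^2\ell).\tag{7}$$

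**The term left by Lemma 3.** Let $\mathsf E_j$ be conditional expectation on $\mathcal P_j$ under $\mu$. For $f\in\mathrm{Lip}(\varrho)$,
$$\|\mathsf E_jf^2-\mathsf E_{j-1}f^2\|\le\|f^2-\mathsf E_{j-1}f^2\|\le\|f^2-(\mathsf E_{j-1}f)^2\|\le2r_{j-1}\|f\|.$$
Put $\Gamma(x)=\max_D|x(D)|/\sqrt{\mu(D)}$, the maximum being over the at most $2S$ distinct blocks of the partitions. Telescoping and the Cauchy–Schwarz inequality give
$$|x(f^2)|\le2A\,\Gamma(x)\,\|f\|.$$

Each $V_s(D)/\sqrt{\mu(D)}$ is centered, with variance at most $1$ and jumps at most $2\beta$. Bernstein's inequality gives $E[\Gamma(V_s);\Gamma(V_s)>C\sqrt\ell]\le n^{-3}$. Also, (2) gives $E\psi_u''(F(V_s))\le C\sqrt k/\eta$. Combining these with Lemma 3, the Cauchy–Schwarz inequality and (6), we get
$$|E\mathcal A\phi(V_s)|\le CA\sqrt\ell\,k^{1/4}\eta^{-1/2}+CAn^{-3}/h\le CA\sqrt\ell\,k^{1/4}\eta^{-1/2}.$$
Since $k\le\min(S,B^2)$, integrating (7) gives
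$$|E\phi(V_{1/2})-E\phi(V_0)|\le C\sqrt{\frac{A^2\kappa}{k\eta}}=\frac{C\eta^3}{\sqrt k}\le C\eta h.$$

**Conclusion.** The function $(\psi_u-\psi_{u+h})/h$ increases from $0$ to $1$ on $[u,u+2h]$. For $t\ge\eta$, use it with $u=t$ and with $u=t-2h$. Together with (2), this gives
$$|P(F(V_{1/2})\le t)-P(Z\le t)|\le C\eta+Ch\sqrt k/\eta\le C\eta.$$
For $t<\eta$, both probabilities are at most $C\eta$, by monotonicity and (F2). ∎

### B.5 Proof of Corollary 1

We may assume $S\le n$. We have $B^2\le S/c_0$, so it suffices to show that $A\le C\ell$. Constants here depend on $d$ and $c_0$.

Let $\varrho_{\min}$ be the smallest distance. The function equal to $\varrho_{\min}$ where $\mathbb G(\{i\})>0$, and to zero elsewhere, is 1-Lipschitz. Hence $EZ\ge c\varrho_{\min}\sqrt S$. For the discrete metric we have $\Theta=\sqrt S$, so $A\le C$.

For the two grid metrics, the first coordinate of the cell center is also 1-Lipschitz. Thus $EZ\ge c\max(1,L^{d/2-1})$. The dyadic partitions give $\Theta\le C\sum_{j\le J}2^{j(d/2-1)}$. So $A\le C$ for $d\ne2$, and $A\le C\ell$ for $d=2$. ∎

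### B.6 Proof of Theorem 2

We use only that the sublevel sets of $F$ are closed and convex. Write $\Phi_i=\Phi(X_i)$, and let $\bar\Phi$ be their average. First consider Gaussian or skewed weights, and put
$$M^\circ=n^{-1/2}\sum_i\xi_i\Phi_i,\qquad M^*=n^{-1/2}\sum_i\xi_i(\Phi_i-\bar\Phi).$$
Then $T^*=F(M^*)$.

**The unconditional law.** With skewed weights, both $\xi_i\Phi_i/\sqrt n$ and $\Phi_i/\sqrt n$ satisfy Lemma 2 with the same $Y'$, given by (5). Hence $\mathrm{Kol}(F(M^\circ),T_n)\le C\kappa^{1/3}$ for the unconditional law of $M^\circ$.

With Gaussian weights, the third moments vanish. We may then take $Y'$ Gaussian, and the same bound holds with $Z$ in place of $T_n$. If $E\Phi^{\otimes3}=0$, this argument also applies to $M$ itself.

**Concentration of the conditional law.** Fix a Borel set $K$. Put $H=P^*(M^\circ\in K)$, and let $H_1$ be the same quantity with the first summand removed. By (F3), the event
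$$\Omega=\Big\{n^{-1}\textstyle\sum_{i\ge2}\Phi_i\Phi_i^\top\ge I/2\Big\}$$
has probability at least $1-n^{-6}$.

On $\Omega$, the remaining sum has a Gaussian component with covariance $I/4$, conditionally on the data. So there is a function $\chi$ with values in $[0,1]$, depending only on $X_2,\dots,X_n$, such that $H=E^*\chi(G+2\xi_1\Phi_1/\sqrt n)$ and $H_1=E^*\chi(G)$. Its Hermite expansion reads
$$E^*\chi(G+y)=\sum_{j\ge0}\frac{\langle a_j,y^{\otimes j}\rangle}{j!},\qquad\sum_{j\ge0}\frac{\|a_j\|_{\mathrm{HS}}^2}{j!}\le1.$$
Let $R(y)$ be the sum over $j\ge2$. Since $E\xi_1=0$, we have $H-H_1=E^*R(2\xi_1\Phi_1/\sqrt n)$.

Isotropy and $|\Phi_1|\le B$ give $E_{X_1}\langle a_j,\Phi_1^{\otimes j}\rangle^2\le B^{2j-2}\|a_j\|_{\mathrm{HS}}^2$. Thus, for $2|r|\beta\le1$,
$$\|R(2r\Phi_1/\sqrt n)\|_{L^2(X_1)}\le Cr^2\beta^2/B.$$
For larger $|r|$, we use $|R(y)|\le C|y|^2$ and $E[\xi_1^2;2|\xi_1|\beta>1]\le C/n$. The Efron–Stein inequality now gives
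$$\mathrm{Var}\,H\le nE(H-H_1)^2\le Cn\beta^4/B^2+n^{-5}\le C\beta^2.$$

Apply this to the sets $\{F\le t\}$ and $\{F<t\}$ at $m$ equally spaced quantiles of the unconditional law. The expected Kolmogorov distance between the conditional and unconditional laws of $F(M^\circ)$ is then at most $C/m+C\beta\sqrt m$. A suitable $m$ makes this at most $C\beta^{2/3}\le C\kappa^{1/3}$.

**Centering.** We have $E|M^*-M^\circ|^2=k/n$. On $\Omega$, (F1) applies to the Gaussian component of $M^\circ$. Replacing $M^\circ$ by $M^*$ therefore changes the expected Kolmogorov distance by at most
$$k/(nr^2)+Crk^{1/4}+n^{-6}$$
for any $r>0$. The best $r$ gives $C(k^{3/2}/n)^{1/3}\le C\kappa^{1/3}$. This completes the proof for Gaussian and skewed weights.

**Efron's weights.** The empirical covariance $\widehat\Sigma$ of the $\Phi_i$ is at least $I/4$ on $\Omega\cap\{|\bar\Phi|\le1/2\}$. This event has probability at least $1-Ck/n$. On it, the vectors $\widehat\Sigma^{-1/2}(\Phi_i-\bar\Phi)$ have norm at most $4B$.

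Apply Lemma 2 conditionally on the data to a resample of these vectors, with $Y'$ built from them as in (5). By Poisson splitting, $\widehat\Sigma^{1/2}V$ has exactly the conditional law of $M^*$ with skewed weights. The two bootstrap laws are therefore within $C\kappa^{1/3}$ of each other. ∎

### B.7 Proof of Theorem 3

Constants may depend on $d$. Define the triangle gap
$$\omega=\min_i\ \min_{j,l\ne i}(\varrho_{ij}+\varrho_{il}-\varrho_{jl}).$$
In case (a), $\omega=1$. In case (b), $\omega\ge\gamma-\sqrt d/L=\sqrt d/L$. In both cases the diameter is bounded, and
$$\Theta\le C\omega\sqrt S,\qquad\omega S^{3/2}/n\to\infty.\tag{8}$$

Extend $F$ to $\mathbb R^S$ by $F(y)=\max\{\sum_if_iy_i:f\in\mathrm{Lip}(\varrho),\ f_1=0\}$. It is convex, homogeneous, and $C$-Lipschitz in each coordinate. If $N$ is the vector of cell counts, then $\sqrt nT_n=F(N-np)$.

**Step 1. Two priors.** Put $\lambda=n/S\ge\ell^6$ and $m=\lceil\ell\rceil$. Let $w$ be the density of a sum of $m$ independent uniform variables on $[-1/2,1/2]$. Let $\Pi_u$ give mass $w(\vartheta-\lambda)$ to each $\vartheta\in\mathbb Z+u$.

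The Fourier transform of $w$ vanishes to order $m$ at the nonzero multiples of $2\pi$. By Poisson summation, $\Pi_u$ is a probability measure with mean $\lambda$, and its moments of order below $m$ do not depend on $u$.

Fix a small $\tau>0$. Draw $\vartheta_1,\dots,\vartheta_S$ independently from $\Pi_0$ under prior 0, and from $(\Pi_\tau+\Pi_{-\tau})/2$ under prior 1. Put $p_i=\vartheta_i/\sum_j\vartheta_j$. For large $n$, this distribution lies in $\mathcal M_S$.

**Step 2. The data cannot distinguish the priors.** Let $P_0$ and $P_1$ be the two mixtures of Poisson$(2\vartheta_1)$ laws. Relative to Poisson$(2\lambda)$, the likelihood ratios of Poisson$(2\lambda+a)$ and Poisson$(2\lambda+a')$ have inner product $e^{aa'/(2\lambda)}$. Expanding the exponential, matching moments, and using $|2\vartheta_1-2\lambda|\le m$, we get
$$\|P_0-P_1\|_1^2\le4\sum_{j\ge m}\Big(\frac{m^2}{2\lambda}\Big)^j\le n^{-4}.$$
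So the two laws of $S$ such counts are within $1/n$ in total variation.

With probability tending to one, these counts total at least $n$. Subsampling $n$ of the points then produces an i.i.d. sample from $p$. Hence the two laws of the data are $o(1)$ apart in total variation.

**Step 3. A convex comparison.** Under prior $a\in\{0,1\}$, let $N_i'$ be Poisson$(\vartheta_i)$ and put $y_i^a=N_i'-\vartheta_i$. These variables are i.i.d. and centered, with variance $\lambda$.

Put $\lambda'=\lfloor\lambda\rfloor-m$. In law, $y_1^a=Y+D^a$ with independent terms. Here $Y$ is a centered Poisson$(\lambda')$ variable, with masses $\pi_j$, $j\in\mathbb Z$. The variable $D^a$ is a centered Poisson variable with a random intensity at most $2m$.

Let $D'=D^0+\tau\varepsilon$, where $\varepsilon$ is an independent random sign. Then $D'$ and $D^1$ have the same law modulo 1, and $\mathrm{Var}\,D'=\mathrm{Var}\,D^1+\tau^2$. We claim that for large $n$ and all $x$,
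$$E(Y+D'-x)_+\le E\big((1+\tau^2/\lambda')(Y+D^1)-x\big)_++n^{-3}.\tag{9}$$

For centered $D$, put $K_D(z)=E(D-z)_+-(-z)_+\ge0$. Then
$$E(Y+D-x)_+=E(Y-x)_++\sum_j\pi_jK_D(x-j).$$
Let $\Lambda$ be the piecewise linear interpolation of $z^2/2$ at the integers. Since $\Lambda''=\sum_j\delta_j$,
$$\sum_jK_D(x-j)=E\Lambda(D-x)-\Lambda(-x).$$
The function $\Lambda(z)-z^2/2$ is 1-periodic. So this sum is $O(m)$ for both $D'$ and $D^1$, and it is larger for $D'$ by exactly $\tau^2/2$.

By Poisson tail bounds, the terms with $|x-j|>C\ell$ total at most $n^{-6}$. If $|x|>C\sqrt{\lambda\ell}$, the remaining $\pi_j$ are at most $n^{-6}$. Then (9) holds, because dilating a centered variable increases convex expectations.

If $|x|\le C\sqrt{\lambda\ell}$, the identity $\pi_{j+1}/\pi_j=\lambda'/(\lambda'+j+1)$ gives $\pi_j/\pi_{\lfloor x\rfloor}=1+O(\ell^{-3/2})$ for $|x-j|\le C\ell$. Since $m\ell^{-3/2}\to0$,
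$$E(Y+D'-x)_+-E(Y+D^1-x)_+\le\big(\tau^2/2+o(1)\big)\pi_{\lfloor x\rfloor}+Cn^{-6}.$$

On the other hand, by convexity, the dilation in (9) adds at least
$$\frac{\tau^2}{\lambda'}E[Y+D^1;\,Y+D^1>x]\ge\frac{\tau^2}{\lambda'}E[Y;\,Y>x-D^1]=\tau^2E\pi_{\lfloor x-D^1\rfloor}\ge(1-o(1))\tau^2\pi_{\lfloor x\rfloor}.$$
The first inequality holds because $D^1$ is centered and independent of $Y$. The equality is the Poisson identity $E[Y;Y>z]=\lambda'\pi_{\lfloor z\rfloor}$. This proves (9).

Up to an affine term, a convex Lipschitz function on $\mathbb R$ is an integral of the functions $(\cdot-x)_+$ against a finite positive measure. We can therefore apply (9) to one coordinate of $F$ at a time. With $\varepsilon$ now a vector of independent signs,
$$EF(y^0+\tau\varepsilon)\le(1+\tau^2/\lambda')EF(y^1)+C/n.\tag{10}$$

**Step 4. The gain from exact zeros.** The vector $y^0$ is integer valued, and $P(y_i^0=0)=E\pi_{-D^0}\ge c/\sqrt\lambda$.

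Take a maximizer $f$ for $y^0$. Keep its values at $i=1$ and wherever $y_i^0\ne0$. Reassign the other values one at a time. At each step, the values compatible with those already assigned form an interval of length at least $\omega$. This interval depends only on $y^0$ and on earlier signs. Choose its upper endpoint if $\varepsilon_i=1$, and its lower endpoint otherwise.

The resulting function is 1-Lipschitz and is still optimal for $y^0$. Each reassigned coordinate gains at least $\tau\omega/2$ in expectation, and the other signs contribute zero on average. Hence
$$EF(y^0+\tau\varepsilon)\ge EF(y^0)+c\tau\omega S/\sqrt\lambda.$$

Chaining over the partitions and (8) give $EF(y^1)\le C\Theta\sqrt n\le C\omega S\sqrt\lambda$. Combining this with (10),
$$EF(y^1)-EF(y^0)\ge(c\tau-C\tau^2)\,\omega S/\sqrt\lambda-C/n.$$
Fix $\tau$ so that the first factor is positive. By (8), the difference of the means divided by $\sqrt n$ tends to infinity.

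**Step 5. Conclusion.** The Efron–Stein inequality gives $\mathrm{Var}\,F(y^a)\le Cn$. Couple $N$ and $N'$ through a single i.i.d. sequence from $p$. Then
$$\|(N-np)-y^a\|_1\le\Big|\sum_iN_i'-n\Big|+\Big|\sum_i\vartheta_i-n\Big|=O_P(\sqrt n).$$
Thus $\sqrt nT_n=EF(y^a)+O_P(\sqrt n)$ under prior $a$.

Let $\sqrt n\,t_n$ be the midpoint of the two means. Then $P_\mu(T_n\le t_n)$ tends to $1$ in probability under prior 0, and to $0$ under prior 1. By Step 2, the two Bayes risks of $\widehat H_n(t_n)$ sum to at least $1-o(1)$. One of them is therefore at least $1/2-o(1)$. ∎

### B.8 Proof of Theorem 4

Put $\rho_n=E\,\mathrm{Kol}(T^*,T_n)$. In the one-sample case, $\rho_n\to0$ uniformly, by Corollary 1 and Theorem 2. In the two-sample case under the null, the feature vector is $(\Phi(X)-\Phi(X'))/\sqrt2$. It is symmetric and has leverage at most $2B^2$, so Theorem 2 again gives $\rho_n\to0$.

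The law of $F(V)$ is continuous, so Lemma 2 bounds the atoms of $T_n$ by $C\kappa^{1/3}$. With probability at least $1-\sqrt{\rho_n}$, the value $q^*$ lies between the quantiles of $T_n$ at the levels $1-\alpha\pm\sqrt{\rho_n}$. Hence
$$|P(T_n>q^*)-\alpha|\le2\sqrt{\rho_n}+C\kappa^{1/3}\to0.$$
The statement about the interval follows from the triangle inequality and $|\widehat W-W_1|\le\gamma$. ∎

## References

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30.

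Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.

Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.

Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

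Hundrieser, S., Klatt, M., Staudt, T. and Munk, A. (2022). A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790.

Imaizumi, M., Ota, H. and Hamaguchi, T. (2019). Hypothesis test and confidence analysis with Wasserstein distance on general dimension. arXiv:1910.07773.

Latała, R. (1999). On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, MSRI Publ. 34.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807.

Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. *J. R. Stat. Soc. B* 80.

Tameling, C., Sommerfeld, M. and Munk, A. (2019). Empirical optimal transport on countable metric spaces: distributional limits and statistical applications. *Ann. Appl. Probab.* 29.

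Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* 48.
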